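\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Lip}{\mathcal{F}_{\mathrm{Lip}}}

\begin{document}

\title{Outbidding the Lead Pack: A Short Proof of Square-root Regret\\ in Adversarial First-price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidder in repeated first-price auctions has to decide how far below her value to bid, often with no reliable model of the competition. Han, Zhou, Flores, Ordentlich and Weissman proved that she can achieve $O(\sqrt{T}\log T)$ regret against all $1$-Lipschitz bidding policies, even when values and competing bids are arbitrary. Their proof builds a tree of exponential-weights learners and needs a refined regret bound at every node. We give a one-page proof from first principles that uses a single learner. Each expert receives a random head start, and the bidder submits the highest bid proposed by any expert whose score is within one of the leader's. The only probability estimate is the chance that a uniform random variable falls in an interval. The same policy runs in $O(T)$ space and $O(T^{3/2})$ time, which recovers their computational theorem as well. With different experts and head starts, the argument also improves the regret to $O(\sqrt{T}(\log T)^{3/4})$.
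\end{abstract}

\tableofcontents

\section{Introduction}

Display advertising is now sold largely through first-price auctions. The winner of such an auction pays what she bid, so she profits only by bidding below her value. Her two possible mistakes have very different costs: a slightly high bid wastes a little money, whereas a slightly low bid loses the good altogether. An advertiser who bids many times must learn to manage this trade-off against competitors whose behavior need not follow any distribution.

Han, Zhou, Flores, Ordentlich and Weissman \cite{HZFOW} showed that this can be done in a strong sense. For arbitrary sequences of values and competing bids, a bidder can earn within $O(\sqrt{T}\log T)$ of the best $1$-Lipschitz map from values to bids. Running exponential weights on one finite cover of these maps gives only an $O(T^{2/3})$ bound. They therefore arrange covers of all scales in a tree and place a learner at each internal node. Since the reward is discontinuous, each node also receives a dummy expert that outbids its other experts. A separate theorem shows that such a ``good expert'' lowers the regret of exponential weights, and the regrets are then added along the tree. A second construction makes the policy efficient.

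How much of this apparatus does the result need? In particular, can one learner, facing one set of experts, attain the same bound? We show that it can.

\subsection{Our Contributions}
Our main contribution is a short proof of the regret bound of \cite{HZFOW}, with an explicit constant (cf.\ Theorem~\ref{thm:main}). The policy, called Outbid the Lead Pack (OLP), looks at all experts who could be in the lead after the current round and takes the highest of their bids. The proof has three steps.
\begin{enumerate}
\item The bidder falls behind the leading score by at most the spread of these bids (Lemma~\ref{lem:pack}).
\item Up to a small error, a Lipschitz policy is described by one digit in $\{0,1,2\}$ per dyadic interval (Lemma~\ref{lem:digits}).
\item If every digit carries a uniform random bonus, the expected spread is small (Lemma~\ref{lem:width}).
\end{enumerate}
Each step takes one paragraph to prove, and no outside result is used. The dyadic scales of \cite{HZFOW} remain, as digits. The tree of learners, the dummy experts, the good-expert theorem, Bernstein's inequality and the entropy bound are no longer needed.

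Two further results come from the same approach. The OLP policy can be computed exactly by dynamic programming, so efficiency requires no second policy or second regret analysis (cf.\ Theorem~\ref{thm:computation}). Moreover, applying Lemma~\ref{lem:pack} to piecewise linear experts replaces $\log T$ by $(\log T)^{3/4}$ (cf.\ Theorem~\ref{thm:sharper}), a bound that appears to be new.

\subsection{Related Prior Work}
The only earlier proofs of Theorem~\ref{thm:main} that we know are the analyses of the ChEW and SEW policies in \cite{HZFOW}. Both use algorithmic chaining \cite{GG,CGGG}, and trees of learners remain in use for related problems such as bilateral trade \cite{DDFS}. Later work on first-price auctions includes bidding with hints \cite{ZHZFW}, which builds on good experts, and gradient methods for values drawn from a distribution \cite{KSS}. We keep two ideas from the chaining literature. One is the observation of \cite{HZFOW} that the reward is one-sided Lipschitz, so that the highest of several nearby bids is a safe choice. The other is the ternary description of Lipschitz functions: Lemma~\ref{lem:digits} is a variant of the wavelet-like approximation in \cite{CGGG} and of the three-way refinement in \cite[Section~4.2]{HZFOW}.

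Random head starts, and the comparison with the next round's leader, come from Follow the Perturbed Leader \cite{Hannan,KV}. We take the notion and the name of the lead pack from Devroye, Lugosi and Neu \cite{DLN}, who use it to bound the probability that the leader changes. Dud\'ik et al.\ \cite{DHLSSV} perturb the digits of an encoding of the experts and prove stability one digit at a time. Lemma~\ref{lem:width} follows their argument, which is also the argument behind the isolation lemma \cite{MVV} and its extensions \cite{KS,BV}.

These results do not give Theorem~\ref{thm:main} directly. For $N$ ternary digits the bound of \cite{DHLSSV} is $O(N\sqrt{T})$, and here $N$ is of order $\sqrt{T}$. The non-convex analyses in \cite{AGH,SN} charge only for the distance that the leader moves, but they assume Lipschitz losses. The step that we believe is new is to use the lead pack in the policy itself, by bidding its maximum. The bidder then pays only for distance, although her reward is discontinuous, and only $O(\log T)$ digits matter in each round.

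\subsection{Notation}
We write $x_+=\max\{x,0\}$, $\ind(\cdot)$ for an indicator, and $|I|$ for the length of an interval $I$. The dyadic intervals of length $2^{-\ell}$ are $[k2^{-\ell},(k+1)2^{-\ell})$ for $0\le k<2^\ell$, with the point $1$ added to the last one so that they partition $[0,1]$. Inequalities between functions hold pointwise.

\subsection{Organization}
Section~\ref{sec:formulation} states the problem and the two theorems of \cite{HZFOW} that we reprove. Section~\ref{sec:pack} constructs the policy and derives its regret bound from the three lemmas, which are proved in Appendices~\ref{app:pack}--\ref{app:width}. Nothing else is needed for Theorem~\ref{thm:main}. Section~\ref{sec:computation} gives the implementation, and Section~\ref{sec:discussion} treats adaptive adversaries and the smaller logarithmic factor.

\section{Problem Formulation}\label{sec:formulation}

We use the model of \cite{HZFOW}, with a known horizon $T\ge 2$. In round $t$ the bidder learns her value $v_t\in[0,1]$, submits a bid $b_t\in[0,1]$, and then learns the highest other bid $m_t\in[0,1]$. She earns $r(b_t;v_t,m_t)$, where
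\[
r(b;v,m)=(v-b)\ind(b\ge m).
\]
A policy $\pi$ chooses $b_t$ from $v_t$, the earlier rounds and private randomness. Let $\Lip$ be the set of $1$-Lipschitz functions $f:[0,1]\to[0,1]$. The regret of $\pi$ is
\[
R_T(\pi)=\sup_{f\in\Lip}\sum_{t=1}^T\big(r(f(v_t);v_t,m_t)-r(b_t;v_t,m_t)\big).
\]

\subsection{Main Results}
The first result is \cite[Theorem~1]{HZFOW}.

\begin{theorem}\label{thm:main}
There is a randomized policy $\pi$ such that, for all $v_1,m_1,\dots,v_T,m_T\in[0,1]$,
\[
\bE[R_T(\pi)]\le 7\sqrt{T}\log_2T,
\]
where the expectation is over the randomness of the policy.
\end{theorem}

The second is \cite[Theorem~2]{HZFOW}. As in that paper, storing, sampling or operating on a real number has unit cost.

\begin{theorem}\label{thm:computation}
The policy in Theorem~\ref{thm:main} can be run in $O(T)$ space and $O(T^{3/2})$ total time.
\end{theorem}

\section{A Lead Pack of Experts}\label{sec:pack}

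In this section we prove Theorem~\ref{thm:main}. Section~\ref{subsec:rule} gives a bidding rule and a deterministic regret bound, valid for any experts and any head starts. Section~\ref{subsec:digits} chooses the experts, and Section~\ref{subsec:noise} chooses the head starts.

\subsection{Bidding with Expert Advice}\label{subsec:rule}
Let $\calC$ be a finite set of experts. Expert $c$ has a bidding function $g_c:[0,1]\to\bR$ and a \emph{head start} $Z(c)\ge0$. We evaluate experts by the truncated reward
\[
u_t(b)=(v_t-b)_+\,\ind(b\ge m_t),\qquad b\in\bR.
\]
It takes values in $[0,1]$, vanishes outside $[0,v_t]$, and is at least $r(b;v_t,m_t)$. It also satisfies
\begin{equation}\label{eq:onesided}
u_t(b)\le u_t(b')+(b'-b)\qquad\text{whenever } b\le b'.
\end{equation}
Indeed, the left side is zero if $b<m_t$, and otherwise both indicators equal one. The \emph{score} of expert $c$ and the leading score after $t$ rounds are
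\[
S_t(c)=Z(c)+\sum_{s=1}^t u_s(g_c(v_s)),\qquad \Phi_t=\max_{c\in\calC}S_t(c).
\]

\begin{definition}[Lead Pack]
The lead pack in round $t$ is $A_t=\{c\in\calC: S_{t-1}(c)\ge\Phi_{t-1}-1\}$. Its top bid and its width are
\[
a_t=\max_{c\in A_t}g_c(v_t),\qquad w_t=a_t-\min_{c\in A_t}g_c(v_t).
\]
The bidder \emph{outbids the lead pack} if $b_t$ is the point of $[0,v_t]$ closest to $a_t$.
\end{definition}

The bidder cannot tell who will lead after round $t$, but she knows that this expert belongs to $A_t$. By \eqref{eq:onesided}, the top bid earns as much as that expert's bid, up to $w_t$. This leads to the following bound.

\begin{lemma}\label{lem:pack}
Suppose that for every $f\in\Lip$ some $c\in\calC$ satisfies $f\le g_c\le f+\varepsilon$. If $\pi$ outbids the lead pack in every round, then
\[
R_T(\pi)\le T\varepsilon+\max_{c\in\calC}Z(c)+\sum_{t=1}^Tw_t.
\]
\end{lemma}

The pack may be large, and its leader may change in every round. We only need its members to bid similarly at the one value $v_t$.

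\subsection{A Dyadic Set of Experts}\label{subsec:digits}
Let $L=\lceil\log_2\sqrt{T}\rceil$, and let $\calI$ consist of the dyadic intervals of lengths $2^{-1},\dots,2^{-L}$. An expert starts from the bid $1$ and takes a discount on each interval that contains the value:
\begin{equation}\label{eq:experts}
\calC=\{0,1,2\}^{\calI},\qquad g_c(v)=1-\sum_{I\in\calI:\,v\in I}c_I|I|.
\end{equation}
We call $c_I$ the \emph{digit} of $c$ at $I$. Rounding a Lipschitz function upward at successive scales shows that three digit values suffice.

\begin{lemma}\label{lem:digits}
For every $f\in\Lip$ there is $c\in\calC$ with $f\le g_c\le f+2^{1-L}$.
\end{lemma}

\subsection{A Random Head Start}\label{subsec:noise}
Draw independent random variables $\xi_I$, with $\xi_I$ uniform on $[0,2\sqrt{T}|I|]$, and set
\begin{equation}\label{eq:noise}
Z(c)=\sum_{I\in\calI}c_I\xi_I.
\end{equation}
This completes the policy, which is summarized in Algorithm~\ref{algo:olp}.

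\begin{algorithm}[ht]
\caption{Outbid the Lead Pack (OLP) Policy}\label{algo:olp}
\textbf{Initialization:} Take the experts \eqref{eq:experts} and draw their initial scores \eqref{eq:noise}\;
\For{$t=1,\dots,T$}{
Observe $v_t$\;
Let $a_t$ be the largest $g_c(v_t)$ among the experts $c$ whose score is within $1$ of the best\;
Bid the point of $[0,v_t]$ closest to $a_t$\;
Observe $m_t$ and add $u_t(g_c(v_t))$ to the score of each expert $c$\;
}
\end{algorithm}

Members of the pack can disagree on the digit at $I$ only if $\xi_I$ falls in one of three intervals of bounded length. This has probability $O(1/(\sqrt{T}|I|))$, and it affects the bid by at most $2|I|$. The length $|I|$ cancels, so each of the $L$ intervals containing $v_t$ contributes $O(1/\sqrt{T})$ to the expected width.

\begin{lemma}\label{lem:width}
The OLP policy satisfies $\bE[w_t]\le 3L/\sqrt{T}$ in every round $t$.
\end{lemma}

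We now combine the lemmas. The lengths of the intervals in $\calI$ sum to $L$, so $\bE[\max_cZ(c)]=2\sum_I\bE[\xi_I]=2L\sqrt{T}$. Lemmas~\ref{lem:pack}--\ref{lem:width} therefore give
\begin{equation}\label{eq:final}
\bE[R_T(\pi^{\mathrm{OLP}})]\le 2^{1-L}T+2L\sqrt{T}+3L\sqrt{T}\le(2+5L)\sqrt{T}.
\end{equation}
Since $1\le L\le\log_2T$ for $T\ge2$, this proves Theorem~\ref{thm:main}.

\section{An Efficient Implementation}\label{sec:computation}

Algorithm~\ref{algo:olp} has exponentially many experts, but to find $a_t$ we only need the best score behind each possible bid:
\begin{equation}\label{eq:topbid}
M(y)=\max\{S_{t-1}(c):g_c(v_t)=y\},\qquad a_t=\max\Big\{y:M(y)\ge\max_{x}M(x)-1\Big\}.
\end{equation}
Standard dynamic programming on the dyadic intervals computes $M$.

For $I\in\calI\cup\{[0,1]\}$, call $1-\sum_{J\in\calI:\,J\supseteq I}c_J|J|$ the \emph{price} of $c$ at $I$, and let $Y_I$ be the set of possible prices. Split the score $S_{t-1}(c)$ into two parts. The \emph{inner part} at $I$ consists of the terms $c_J\xi_J$ with $J\subsetneq I$ and the rewards of the past rounds with $v_s\in I$. The \emph{outer part} is the rest. Let $V_I(y)$ and $U_I(y)$ be the largest inner and outer parts, respectively, among experts with price $y$ at $I$.

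If $|I|=2^{-L}$, then $V_I(y)=\sum_{s<t:\,v_s\in I}u_s(y)$. At the other end, $U_{[0,1]}(1)=0$. If $I$ has halves $J,J'\in\calI$, in either order, then
\begin{align}
V_I(y)&=W_J(y)+W_{J'}(y),\qquad\text{where } W_J(y)=\max_{j\in\{0,1,2\}}\big\{j\xi_J+V_J(y-j|J|)\big\},\label{eq:up}\\
U_J(y)&=\max\big\{U_I(x)+W_{J'}(x)+j\xi_J:\ x\in Y_I,\ j\in\{0,1,2\},\ x-j|J|=y\big\}.\label{eq:down}
\end{align}
The bidder stores the tables $V_I$, and each round has three steps.
\begin{enumerate}
\item Compute $U_I$ by \eqref{eq:down} for the intervals containing $v_t$, from longest to shortest.
\item On the shortest of them, set $M=U_I+V_I$, find $a_t$ from \eqref{eq:topbid}, and bid.
\item After seeing $m_t$, add $u_t(y)$ to each entry $V_I(y)$ of that interval. Then recompute the tables of the longer intervals containing $v_t$ by \eqref{eq:up}, from shortest to longest.
\end{enumerate}
Appendix~\ref{app:computation} verifies the recursions and counts the operations, which proves Theorem~\ref{thm:computation}.

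\section{Further Discussions}\label{sec:discussion}

\subsection{Adaptive Adversaries}
Theorem~\ref{thm:main}, like the original statement, concerns fixed sequences. If $(v_t,m_t)$ may depend on the earlier bids, the usual remedy applies (cf.\ \cite[Lemma~4.1]{CL}): redraw the variables $\xi_I$ in every round. Given the past and $(v_t,m_t)$, the expected reward in round $t$ is then a function $\rho_t$ of $(v_s,m_s)_{s\le t}$ alone. It equals the expected reward of Algorithm~\ref{algo:olp} in round $t$ on that fixed sequence. By \eqref{eq:final},
\[
\sup_{f\in\Lip}\sum_{t=1}^Tr(f(v_t);v_t,m_t)-\sum_{t=1}^T\rho_t\le(2+5L)\sqrt{T}
\]
holds for every sequence, and hence for the realized one. Taking expectations gives the same regret bound. This variant rebuilds its tables after each draw, so it takes $O(T)$ time per round.

\subsection{A Smaller Logarithmic Factor}
The experts \eqref{eq:experts} allow a bidding function to bend by a constant amount at every scale. A Lipschitz function cannot do so on average, because its changes of slope at different scales are orthogonal in $L^2$. This suggests using piecewise linear experts with finer digits. The same feature of Lipschitz functions underlies the exponent $3/4$ in the grid matching theorem of Leighton and Shor \cite{LS} and in Talagrand's treatment of it \cite{Talagrand}, which motivated the next result.

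\begin{theorem}\label{thm:sharper}
There is a randomized policy $\pi$ such that, for all $v_1,m_1,\dots,v_T,m_T\in[0,1]$,
\[
\bE[R_T(\pi)]\le 60\sqrt{T}(\log_2T)^{3/4}.
\]
\end{theorem}

The policy again outbids the lead pack, and the proof in Appendix~\ref{app:sharper} bounds the same three terms of Lemma~\ref{lem:pack}. We do not claim an efficient implementation of this policy or a matching lower bound.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}
Let $c$ maximize $S_t$. Since $0\le u_t\le1$, we have $S_{t-1}(c)\ge\Phi_t-1\ge\Phi_{t-1}-1$. Thus $c\in A_t$, and $0\le a_t-g_c(v_t)\le w_t$. By \eqref{eq:onesided},
\[
\Phi_t-\Phi_{t-1}\le S_t(c)-S_{t-1}(c)=u_t(g_c(v_t))\le u_t(a_t)+w_t\le r(b_t;v_t,m_t)+w_t.
\]
The last step is an equality if $a_t\in[0,v_t]$, and otherwise $u_t(a_t)=0\le r(b_t;v_t,m_t)$. Now take $f\in\Lip$ and $c'$ with $f\le g_{c'}\le f+\varepsilon$. Using \eqref{eq:onesided} and $Z(c')\ge0$, and then summing the display above, we obtain
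\[
\sum_{t=1}^Tr(f(v_t);v_t,m_t)\le\sum_{t=1}^Tu_t(f(v_t))\le T\varepsilon+S_T(c')\le T\varepsilon+\Phi_0+\sum_{t=1}^T\big(r(b_t;v_t,m_t)+w_t\big).
\]
Finally, $\Phi_0=\max_cZ(c)$. \qed

\subsection{Proof of Lemma~\ref{lem:digits}}\label{app:digits}
For $I\in\calI$ let $y_I$ be $\sup_If$ rounded up to a multiple of $|I|$, and put $y_{[0,1]}=1$. If $J\in\calI$ is a half of the dyadic interval $I$, set $c_J=(y_I-y_J)/|J|$. This is a nonnegative integer, because $y_I$ is a multiple of $|J|$ that bounds $f$ on $J$. If $I=[0,1]$, then $c_J\le2$ since $y_J\ge0$. Otherwise $c_J\le 2$ follows from the Lipschitz property:
\[
y_I<\sup_If+2|J|\le\sup_Jf+3|J|\le y_J+3|J|.
\]
The sum in \eqref{eq:experts} telescopes to $g_c(v)=y_J$, where $J$ is the interval of length $2^{-L}$ containing $v$, and $f(v)\le y_J\le f(v)+2|J|$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}
For $I\in\calI$ and $0\le j<k\le2$, let $B_{I,j,k}$ be the event that both $j$ and $k$ occur as the digit at $I$ among members of $A_t$. By \eqref{eq:experts},
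\[
w_t\le\sum_{I\in\calI:\,v_t\in I}\ \sum_{j<k}(k-j)|I|\,\ind(B_{I,j,k}).
\]
Fix $I$ and condition on all $\xi_J$ with $J\ne I$. The best score $S_{t-1}(c)$ among experts with $c_I=j$ is $\alpha_j+j\xi_I$, where $\alpha_j$ does not depend on $\xi_I$. On $B_{I,j,k}$ the best scores for $j$ and for $k$ both lie in $[\Phi_{t-1}-1,\Phi_{t-1}]$, so
\[
|\alpha_k-\alpha_j+(k-j)\xi_I|\le1.
\]
This confines $\xi_I$ to an interval of length $2/(k-j)$, whence $\bP(B_{I,j,k})\le1/((k-j)|I|\sqrt{T})$. Each of the $3L$ terms in the bound on $w_t$ thus has expectation at most $1/\sqrt{T}$. \qed

\subsection{Proof of Theorem~\ref{thm:computation}}\label{app:computation}
Neither the price nor the outer part at $I$ involves the digits $c_J$ with $J\subsetneq I$. The inner part depends on the remaining digits only through the price. For a given price, the two parts can therefore be maximized separately. When $I$ is the shortest interval containing $v_t$, the price is $g_c(v_t)$, and so $M=U_I+V_I$.

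Let $J,J'$ be the halves of $I$. The inner part at $I$ is the sum of two pieces: $c_J\xi_J$ plus the inner part at $J$, and the corresponding expression for $J'$. Given the price $y$ at $I$, these pieces involve disjoint sets of digits, and their maxima are $W_J(y)$ and $W_{J'}(y)$. This gives \eqref{eq:up}. The outer part at $J$ is the sum of the outer part at $I$, the piece for $J'$, and $c_J\xi_J$. This gives \eqref{eq:down}. Round $t$ changes $V_I$ only if $v_t\in I$, so Step~3 keeps all tables correct.

Every price at $I$ is a multiple of $|I|$ in $(-1,1]$, so a table for an interval of length $2^{-\ell}$ has at most $2^{\ell+1}$ entries. Each entry is computed or updated in $O(1)$ time. Storing and initializing all tables therefore costs $O(\sum_{\ell=0}^L4^\ell)=O(T)$. A round computes two tables for each length, in $O(\sum_{\ell=0}^L2^\ell)=O(\sqrt{T})$ time. \qed

\subsection{Proof of Theorem~\ref{thm:sharper}}\label{app:sharper}
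Let $\lambda=\log_2T$, $n=\lceil\log_2(\sqrt{T}\lambda^{-1/4})\rceil$, $\sigma=2^n$ and $q=n^{-1/2}$. Since $1\le\lambda<T^2$, we have $1\le n\le L\le\lambda$. For each index $i=(\ell,k)$ with $0\le\ell<n$ and $0\le k\le2^\ell$, put
\[
\delta_i=2^{-\ell},\qquad h_i(v)=(1-|2^\ell v-k|)_+.
\]
Then $\sum_ih_i=n$ on $[0,1]$, $\sum_i\delta_i\le2n$, and $\sigma\delta_i\ge2$. Let $\calC$ be the finite set of integer vectors $c=(c_i)$ with $\sum_i\delta_ic_i^2\le21n$, and define
\[
g_c=\frac{2}{\sigma}+q\sum_i\delta_ic_ih_i,\qquad Z(c)=\sigma\sum_i\delta_i|c_i|X_{i,c_i},
\]
where the $X_{i,j}$, $j\in\mathbb{Z}$, are independent exponential random variables of mean one. The policy $\pi$ outbids the lead pack of these experts.

\paragraph{Approximation.}
Fix $f\in\Lip$. Let $P_\ell$ be the piecewise linear interpolant of $f$ at the nodes $k2^{-\ell}$. Let $Q_\ell$ interpolate the same values rounded up to multiples of $q2^{-\ell}$, and put $P_{-1}=Q_{-1}=0$. Then $0\le Q_\ell-P_\ell\le q2^{-\ell}$. At each node $k2^{-\ell}$, the value of $Q_{\ell-1}$ is a multiple of $2q2^{-\ell}$ or the average of two such multiples. Hence, for $i=(\ell,k)$, the number
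\[
c_i=\frac{(Q_\ell-Q_{\ell-1})(k2^{-\ell})}{q\delta_i}
\]
is an integer. It satisfies $|c_i|\le2+|d_i|/(q\delta_i)$, where $d_i=(P_\ell-P_{\ell-1})(k2^{-\ell})$. By telescoping, $g_c=2/\sigma+Q_{n-1}$. Since $|P_{n-1}-f|\le2/\sigma$ and $q\le1$, we get $f\le g_c\le f+6/\sigma$.

It remains to check that $c\in\calC$. For $\ell\ge1$, the function $P_\ell-P_{\ell-1}$ vanishes at the nodes with $k$ even. Its derivative thus has mean zero on each dyadic interval of length $2^{1-\ell}$, and $P'_{\ell-1}$ is constant on these intervals. Therefore
\[
\int_0^1(P_\ell')^2-\int_0^1(P_{\ell-1}')^2=\int_0^1(P_\ell'-P_{\ell-1}')^2=2\sum_k2^{\ell}d_{(\ell,k)}^2.
\]
As $|P'_{n-1}|\le1$, the levels $\ell\ge1$ contribute at most $1/2$ to $\sum_id_i^2/\delta_i$. Level $0$ contributes $f(0)^2+f(1)^2\le2$. Consequently,
\[
\sum_i\delta_ic_i^2\le8\sum_i\delta_i+2n\sum_i\frac{d_i^2}{\delta_i}\le16n+5n=21n.
\]

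\paragraph{Head start.}
For every $c$ and $i$,
\[
|c_i|X_{i,c_i}\le c_i^2+\sum_{j\in\mathbb{Z}}|j|(X_{i,j}-|j|)_+.
\]
The last sum does not depend on $c$, and its mean is $2\sum_{j\ge1}je^{-j}<2$. Hence $\bE[\max_cZ(c)]\le\sigma(21n+4n)=25\sigma n$.

\paragraph{Width.}
Fix $t$ and $i$, and let $D_i=\max_{c\in A_t}c_i-\min_{c\in A_t}c_i$. For each nonzero value $j$ that $c_i$ takes on $\calC$, let
\[
\Gamma_j=\max_{c:\,c_i=j}S_{t-1}(c)-\max_{c:\,c_i\ne j}S_{t-1}(c).
\]
If $D_i>0$, then every nonzero value $j$ that $c_i$ takes on $A_t$ has $|\Gamma_j|\le1$. Applying this to the largest and smallest values gives $D_i\le\sum_j|j|\,\ind(|\Gamma_j|\le1)$.

Given all random variables except $X_{i,j}$, the gap $\Gamma_j$ is a constant plus $\sigma\delta_i|j|X_{i,j}$. With $x=2/(\sigma\delta_i|j|)\le1$, the exponential tail gives $\bP(\Gamma_j\ge-1)\le e^x\,\bP(\Gamma_j>1)$. Since $e^x-1\le2x$, it follows that $\bP(|\Gamma_j|\le1)\le2x\,\bP(\Gamma_j>1)$. The events $\{\Gamma_j>1\}$ are disjoint, so
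\[
\bE[D_i]\le\frac{4}{\sigma\delta_i}\sum_j\bP(\Gamma_j>1)\le\frac{4}{\sigma\delta_i},
\qquad
\bE[w_t]\le q\sum_i\delta_ih_i(v_t)\,\bE[D_i]\le\frac{4\sqrt{n}}{\sigma}.
\]

Finally, we have $n\le\lambda$ and $\sqrt{T}\lambda^{-1/4}\le\sigma\le2\sqrt{T}\lambda^{-1/4}$. Lemma~\ref{lem:pack} now yields
\[
\bE[R_T(\pi)]\le\frac{6T}{\sigma}+25\sigma n+\frac{4T\sqrt{n}}{\sigma}\le(6+50+4)\sqrt{T}\lambda^{3/4},
\]
which is the stated bound. \qed

\begin{thebibliography}{DDFS26}

\bibitem[AGH19]{AGH}
N.~Agarwal, A.~Gonen, and E.~Hazan.
Learning in non-convex games with an optimization oracle.
In \emph{COLT}, 2019. arXiv:1810.07362.

\bibitem[BV06]{BV}
R.~Beier and B.~V\"ocking.
Typical properties of winners and losers in discrete optimization.
\emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[CGGG17]{CGGG}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz.
Algorithmic chaining and the role of partial feedback in online nonparametric learning.
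In \emph{COLT}, 2017. arXiv:1702.08211.

\bibitem[CL06]{CL}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[DDFS26]{DDFS}
S.~Di~Gregorio, P.~D\"utting, F.~Fusco, and C.~Schwiegelshohn.
Profit maximization in bilateral trade against a smooth adversary.
arXiv:2605.12664, 2026.

\bibitem[DHL$^+$17]{DHLSSV}
M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~E. Schapire, V.~Syrgkanis, and J.~Wortman Vaughan.
Oracle-efficient online learning and auction design.
In \emph{FOCS}, 2017. arXiv:1611.01688.

\bibitem[DLN13]{DLN}
L.~Devroye, G.~Lugosi, and G.~Neu.
Prediction by random-walk perturbation.
In \emph{COLT}, 2013. arXiv:1302.5797.

\bibitem[GG15]{GG}
P.~Gaillard and S.~Gerchinovitz.
A chaining algorithm for online nonparametric regression.
In \emph{COLT}, 2015.

\bibitem[Han57]{Hannan}
J.~Hannan.
Approximation to Bayes risk in repeated play.
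\emph{Contributions to the Theory of Games}, 3:97--139, 1957.

\bibitem[HZF$^+$20]{HZFOW}
Y.~Han, Z.~Zhou, A.~Flores, E.~Ordentlich, and T.~Weissman.
Learning to bid optimally and efficiently in adversarial first-price auctions.
arXiv:2007.04568, 2020.

\bibitem[KS01]{KS}
A.~Klivans and D.~Spielman.
Randomness efficient identity testing of multivariate polynomials.
In \emph{STOC}, 2001.

\bibitem[KSS24]{KSS}
R.~Kumar, J.~Schneider, and B.~Sivan.
Strategically-robust learning algorithms for bidding in first-price auctions.
arXiv:2402.07363, 2024.

\bibitem[KV05]{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem[LS89]{LS}
T.~Leighton and P.~Shor.
Tight bounds for minimax grid matching with applications to the average case analysis of algorithms.
\emph{Combinatorica}, 9:161--187, 1989.

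\bibitem[MVV87]{MVV}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani.
Matching is as easy as matrix inversion.
\emph{Combinatorica}, 7:105--113, 1987.

\bibitem[SN20]{SN}
A.~S. Suggala and P.~Netrapalli.
Online non-convex learning: Following the perturbed leader is optimal.
In \emph{ALT}, 2020. arXiv:1903.08110.

\bibitem[Tal14]{Talagrand}
M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}.
Springer, 2014.

\bibitem[ZHZ$^+$22]{ZHZFW}
W.~Zhang, Y.~Han, Z.~Zhou, A.~Flores, and T.~Weissman.
Leveraging the hints: Adaptive bidding in repeated first-price auctions.
In \emph{NeurIPS}, 2022. arXiv:2211.06358.

\end{thebibliography}

\end{document}
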